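# High Order Comes Almost for Free: Self-Distillation Loops Determine the Step Size of Implicit SSP Runge–Kutta Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

A Runge–Kutta method is strong stability preserving (SSP) if it inherits the convex bounds of the forward Euler method, and its SSP coefficient is the factor by which it may enlarge the Euler step. For implicit methods with $s$ stages and order at least two, this coefficient is at most $2s$. Orders two and three come within an additive constant of this barrier, while the best methods found at the remaining orders, four to six, stay far below it. In this paper, we view an SSP method as a self-distillation network and collapse each of its feedback loops into one fit with amplified regularization. We prove that the optimal coefficient at order four is $2s-(1+o(1))s^{2/3}$. We also show that it is $2s-\Theta(s^{2/3})$ at orders five and six. The coefficient per stage therefore tends to $2$ at every order from two to six. Our upper bound covers fully implicit methods, and our constructions are diagonally implicit.

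## 1 Introduction

Strong stability preservation, introduced by Shu and Osher (1988), transfers a stability property from the forward Euler method to a method of higher order. Suppose that Euler steps of length at most $h_0$ for $u'=F(u)$ do not increase some convex functional, such as total variation. A method built from convex combinations of such steps has the same property for steps up to $\mathcal C h_0$, where $\mathcal C$ is its SSP coefficient. The basic design problem is to determine $\mathcal C_{s,p}$, the optimal coefficient among methods with $s$ stages and order $p$. This paper considers implicit methods of order $p\ge4$.

Our approach comes from a different subject. In self-distillation, a model is repeatedly refitted to a weighted average of the ground-truth targets and its own predictions. Borup and Andersen (2021) showed that, for kernel ridge regression with ground-truth weight $\alpha$, this feedback loop collapses to a single fit whose regularization is amplified by $1/\alpha$.

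An implicit SSP method has the same architecture, since every stage is a weighted average of the initial value and of outputs produced by the stages. We extend the collapse from one loop to an arbitrary network of loops, which limits what $s$ stages can achieve. We then use loops and chains of teachers and students to build methods that reach this limit.

## 2 Related Work

Spijker (1983) showed that methods of order at least two have a finite coefficient. Kraaijevanger (1991) characterized the coefficient algebraically and showed that it can be positive only up to order six. Ferracina and Spijker (2008) gave methods with coefficient $2s$ at order two and $s-1+\sqrt{s^2-1}$ at order three.

The bound $\mathcal C\le 2s$, conjectured for all implicit methods by Ketcheson et al. (2009), was proved for diagonally implicit methods by Kocsis and Németh (2014) and has recently been established in general (Gottlieb et al., 2026). It does not follow from absolute monotonicity of the stability function alone (Lóczi and Ketcheson, 2014; Ait-Haddou, 2026).

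Closest to our upper bound is the work of Yu et al. (2026), who attach a phase-type distribution to every SSP tableau and study it through moment ratios. The random variable in Section 4.1 is such a representation, and comparing it with an Erlang law goes back to Aldous and Shepp (1987). Our fourth-order construction places one long-range average in a chain of simple steps, a device used by Ketcheson (2008) for explicit third-order methods.

Much less is known at orders four, five and six. Ketcheson et al. (2009) optimized numerically with up to eleven stages and reached about $1.4$, $1.0$ and $0.8$ per stage, respectively. They also conjectured that optimal methods are diagonally implicit. To our knowledge, even the limit of $\mathcal C_{s,p}/s$ has not been determined at these orders.

**Our Contributions** We prove that

- every method of order at least four has coefficient at most $2s-(1-o(1))s^{2/3}$,
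- diagonally implicit methods of order four attain this bound, including the constant in front of $s^{2/3}$,
- diagonally implicit methods of order six attain $2s-O(s^{2/3})$.

All proofs are collected in Appendix A.

**Notation** Vectors and matrices are bold, $\mathbf 1$ is the vector of ones, and inequalities and powers of vectors are taken entrywise. The letter $K$ denotes constants that may change between occurrences. Order always means classical order for nonlinear systems, which is characterized by the rooted-tree conditions (Hairer et al., 1993, Section II.2).

## 3 Problem Setup

A Runge–Kutta method $(\mathbf A,\mathbf b)$ with $s$ stages and step $h$ computes
$$Y_i=u+h\sum_j a_{ij}F(Y_j),\qquad u^+=u+h\sum_j b_jF(Y_j).$$
Its nodes are $\mathbf c=\mathbf A\mathbf 1$, and its stability function is $R(\zeta)=1+\zeta\mathbf b^\top(\mathbf I-\zeta\mathbf A)^{-1}\mathbf 1$. It is diagonally implicit if $\mathbf A$ is lower triangular. Its SSP coefficient is the supremum of the $r\ge0$ for which $\mathbf I+r\mathbf A$ is invertible and
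$$\mathbf P=r\mathbf A(\mathbf I+r\mathbf A)^{-1}\ge0,\quad \mathbf w^\top=r\mathbf b^\top(\mathbf I+r\mathbf A)^{-1}\ge0,\quad \mathbf P\mathbf 1\le\mathbf 1,\quad \mathbf w^\top\mathbf 1\le1. \tag{1}$$

We measure time in Euler steps. A *scheme* is a pair $(\mathbf A,\mathbf b)$ that satisfies (1) with $r=1$ and is run with $h=1$. Its *duration* is $\tau=\mathbf b^\top\mathbf 1$, and it has order $p$ if $(\mathbf A/\tau,\mathbf b/\tau)$ does. Thus $\mathcal C_{s,p}$ is the supremum of the durations of $s$-stage schemes of order at least $p$. It is nondecreasing in $s$, because unused stages may be added.

### 3.1 Runge–Kutta Methods as Self-Distillation

Let $E(Y)=Y+F(Y)$ and $\mathbf v=\mathbf 1-\mathbf P\mathbf 1$. A scheme can be rewritten as
$$Y_i=v_iu+\sum_jP_{ij}E(Y_j),\qquad u^+=(1-\mathbf w^\top\mathbf 1)u+\sum_jw_jE(Y_j). \tag{2}$$
Here $u$ plays the role of the ground truth and $E$ that of the fitting procedure.

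A ridge fit with parameter $\lambda$ multiplies a kernel eigenvector with eigenvalue $d$ by $(1+z)^{-1}$, where $z=\lambda/d$. In these terms, the limit theorem of Borup and Andersen (2021, Theorem 4.5) is the resolvent identity
$$\sum_{k\ge1}\alpha(1-\alpha)^{k-1}(1+z)^{-k}=(1+z/\alpha)^{-1}. \tag{3}$$
The same mechanism gives two standard facts.

First, a scheme may be shortened. Multiplying $(\mathbf A,\mathbf b)$ by $\alpha\in(0,1]$ multiplies $\mathbf P$ and $\mathbf w^\top$ on the right by $\sum_{k\ge0}\alpha(1-\alpha)^k\mathbf P^k$, which preserves (1).

Second, a feedback loop performs an implicit solve of any length $\lambda\ge0$:
$$Y=W+\lambda F(Y)\iff Y=\alpha W+(1-\alpha)E(Y),\qquad \alpha=1/(1+\lambda). \tag{4}$$
Any finite sequence of convex combinations, applications of $E$ to stages, and solves (4) is therefore a diagonally implicit scheme, with one stage per solve.

## 4 Main Results

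We first describe the structure of an arbitrary scheme and deduce the upper bound. We then give the two constructions and an example that explains the exponent $2/3$.

### 4.1 Collapsing the Feedback Loops

Replace $E$ in (2) by the ridge factor $(1+z)^{-1}$ and take $u=1$. The output is
$$G(z)=R\big(-z/(1+z)\big).$$
Our first result extends (3) to this network.

**Lemma 4.1.** *For every $s$-stage scheme, $G$ is a finite convex combination of products $\prod_{l=1}^s(1+\psi_l(z))^{-1}$. Each factor is the Laplace transform of a probability law on $[0,\infty)$, and*
$$\psi_l(z)=d_lz+\int_0^\infty(1-e^{-zt})\,\nu_l(dt),$$
*where $d_l\ge0$ and $\nu_l$ is a finite positive measure with all moments finite.*

The linear part of $\psi_l$ is the amplified regularization $z/\alpha$ of (3), and the integral accounts for loops that pass through other stages. However the stages are connected, at most $s$ factors remain. In particular, $G$ is the Laplace transform of a random variable $T$ whose law is a mixture of $s$-fold convolutions.

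### 4.2 The Price of Fourth Order

Order four forces the first four cumulants of $T$ to be $\tau,2\tau,6\tau,24\tau$. Lemma 4.1 shows that these values are incompatible when $\tau$ is too close to $2s$.

**Theorem 4.2.** *As $s\to\infty$, we have $\mathcal C_{s,4}\le 2s-(1-o(1))s^{2/3}$.*

The fourth cumulant is essential. The third-order methods of Ferracina and Spijker (2008) match the first three cumulants and lose less than $2$ against the barrier $2s$.

### 4.3 Asymptotically Optimal Fourth-Order Methods

Theorem 4.2 uses only the order conditions for linear equations. The nonlinear conditions turn out to have no further cost at this scale.

**Theorem 4.3.** *There are diagonally implicit $s$-stage methods of order four with SSP coefficient at least $2s-(1+o(1))s^{2/3}$. Consequently,*
$$\lim_{s\to\infty}\frac{2s-\mathcal C_{s,4}}{s^{2/3}}=1 .$$

Fully implicit methods can thus gain at most $o(s^{2/3})$ over diagonally implicit ones at order four. This confirms an asymptotic form of the conjecture of Ketcheson et al. (2009) at that order.

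### 4.4 Orders Five and Six

From order five on, every contributing stage must itself be accurate to second order (Kraaijevanger, 1991). This excludes the single large average used for Theorem 4.3, so we spread the averaging over many steps. A student stage $U$ at time $t$ takes a small weight $\pi$ from a teacher stage $V$ at time $t+\eta$:
$$Y=(1-\pi)U+\pi V+\mu F(U)+\lambda F(Y),\qquad \lambda=\frac{1-\pi\eta^2}2,\quad \mu=1-\lambda-\pi\eta. \tag{5}$$
The new stage lies at time $t+1$, and (5) is exact for quadratic solutions. We show that a bounded number of teacher and student generations, each of length $O(s^{2/3})$, can cancel all errors through order six of about $s$ trapezoidal steps.

**Theorem 4.4.** *There is a constant $K$ such that, for all large $s$, some diagonally implicit $s$-stage method of order six has SSP coefficient at least $2s-Ks^{2/3}$. Consequently,*
$$2s-Ks^{2/3}\le\mathcal C_{s,6}\le\mathcal C_{s,5}\le 2s-(1-o(1))s^{2/3}.$$

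Since no SSP method has order seven, this determines the order of growth of $2s-\mathcal C_{s,p}$ in all remaining cases.

### 4.5 Illustrative example

The following informal calculation shows where the constant in Theorem 4.3 comes from. A chain of $s$ implicit midpoint steps of length $2$ has
$$\log R(\zeta)=2s\zeta+\tfrac{2s}3\zeta^3+O(\zeta^5).$$
Insert an average of two short runs whose durations differ by $a$, with weight $\frac12(1+1/\sqrt3)$ on the longer one. Apart from a linear term, this adds approximately
$$\tfrac{a^2}{12}\zeta^2-\tfrac{a^3}{36\sqrt3}\zeta^3+0\cdot\zeta^4 .$$
The cubic terms cancel for $a=\sqrt{12}\,s^{1/3}$, which leaves $s^{2/3}\zeta^2$. Shortening the implicit part of one step by $\varepsilon$ lowers the quadratic coefficient by about $\varepsilon$. The total duration must therefore fall by $s^{2/3}$.

## 5 Conclusion

We treated implicit SSP Runge–Kutta methods as self-distillation networks. Collapsing their feedback loops showed that order four costs at least $(1-o(1))s^{2/3}$ against the barrier $2s$. We matched this cost asymptotically at order four, and up to a constant factor at orders five and six.

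### 5.1 Future Research Directions

Our results are asymptotic and do not identify the optimal methods for small $s$. The constant in Theorem 4.4 comes from a separation argument and is not explicit. Finding the sharp constants at orders five and six remains open.

## A Proofs

We recall each statement before proving it.

### A.1 Collapsing the loops

**Lemma 4.1.** *$G$ is a finite convex combination of products of $s$ Laplace transforms $(1+\psi_l)^{-1}$, with $\psi_l$ as in Section 4.1.*

*Proof.* The matrix $\mathbf P$ is substochastic and $\mathbf I-\mathbf P=(\mathbf I+\mathbf A)^{-1}$ is invertible, so $\mathbf P$ has spectral radius below one. With $\sigma=(1+z)^{-1}$ and $z\ge0$, unrolling (2) gives
$$G(z)=1-\mathbf w^\top\mathbf 1+\sum_{n\ge1}\ \sum_{i_1,\dots,i_n}w_{i_1}P_{i_1i_2}\cdots P_{i_{n-1}i_n}v_{i_n}\,\sigma^n .$$
We group the walks $(i_1,\dots,i_n)$ by their loop erasure (Lawler, 1980). Let $j_1=i_1$, and let $j_{l+1}$ be the state following the last visit to $j_l$. The states $j_1,\dots,j_k$ are distinct, so $k\le s$. Walks with this erasure correspond bijectively to a choice, for each $l$, of a finite sequence of first-return loops at $j_l$ that avoid $j_1,\dots,j_{l-1}$.

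Fix $l$. Let $f_n$ be the total $\mathbf P$-weight of these first-return loops of length $n$, and put $\alpha=1-\sum_nf_n$. Since $\sum_n\mathbf P^n$ converges geometrically, $\alpha>0$ and $f_n$ decays geometrically. The arrival at $j_l$ and its loops contribute
$$\frac{\sigma}{1-\sum_nf_n\sigma^n}=\frac{1/\alpha}{1+\psi_l(z)},\qquad \psi_l(z)=\frac z\alpha+\sum_{n\ge2}\frac{f_n}\alpha\,(1-\sigma^{n-1}).$$
Positive powers of $\sigma$ are Laplace transforms of gamma laws, so $\psi_l$ has the required form. The factor $(1+\psi_l)^{-1}$ is a power series in $\sigma$ with nonnegative coefficients summing to one, and is therefore the Laplace transform of a probability law.

Set $\psi_l=0$ for $l>k$, and treat the constant term of $G$ as the case $k=0$. The resulting products have nonnegative weights, which sum to $G(0)=1$. ∎

### A.2 The upper bound

**Theorem 4.2.** *$\mathcal C_{s,4}\le 2s-(1-o(1))s^{2/3}$.*

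*Proof.* **Step 1: an inequality for one product.** For one factor, put $a=\psi'(0)$ and $\mu_j=\int t^j\,\nu(dt)$. Expanding $-\log(1+\psi)$ shows that its first four cumulants are
$$a,\quad a^2+\mu_2,\quad 2a^3+3a\mu_2+\mu_3,\quad 6a^4+12a^2\mu_2+3\mu_2^2+4a\mu_3+\mu_4 .$$
Let $\kappa_j$ be the cumulants of a product of $s$ factors, and define $\bar a=\kappa_1/s$ and $\delta_j=\kappa_j-(j-1)!\,s\bar a^j$. Then
$$\delta_2=\sum_l\big[(a_l-\bar a)^2+\mu_{2,l}\big]\ge\sum_l\mu_{2,l}\ge0 .$$
We claim that, for every real $x$,
$$\delta_4+4x\delta_3+4x^2\delta_2\ge4\bar ax\sum_l\mu_{2,l}. \tag{6}$$

With $f(a)=6a^4+8xa^3+4x^2a^2$, the contribution of one factor to $\kappa_4+4x\kappa_3+4x^2\kappa_2$ is
$$f(a)+3\mu_2^2+(8a^2+4ax)\mu_2+\int t^2(t+2a+2x)^2\,\nu(dt).$$
Write $\Delta=a-\bar a$ and $X=x+3\bar a$. Then
$$f(a)-f(\bar a)-f'(\bar a)\Delta=\Delta^2(4X^2+8X\Delta+6\Delta^2)\ge\tfrac43\Delta^2X^2,$$
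$$8a^2+4ax=4\Delta X+4\bar ax+(8a^2-12a\bar a+12\bar a^2)\ge4\Delta X+4\bar ax .$$
The contribution is thus at least
$$f(\bar a)+f'(\bar a)\Delta+4\bar ax\mu_2+\tfrac13(2\Delta X+3\mu_2)^2 .$$
Summing over the factors and using $\sum_l\Delta_l=0$ proves (6).

**Step 2: a quartic test function.** Suppose the theorem is false. Since schemes can be shortened, there is $d\in(0,1)$ such that, for infinitely many $s$, some fourth-order scheme has duration $\tau=2s-ds^{2/3}$. For large such $s$, put
$$x_0=s^{1/3},\quad t_0=\tau-x_0\in(0,2s),\quad \theta=t_0^2/s,$$
$$H(t)=(t-t_0)^4-6\theta(t-t_0)^2+3\theta^2 .$$
For any law with cumulants $\kappa_j$, writing $x=\kappa_1-t_0$ and $y=\kappa_2-\theta$, we have
$$\mathbb EH=\kappa_4+4x\kappa_3+x^4+6x^2y+3y^2. \tag{7}$$

Consider one product from Lemma 4.1. If $x<0$ then $\bar a\le2$, so in all cases the right side of (6) is at least $-8|x|\delta_2$. We also have
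$$\delta_2=y-x(\kappa_1+t_0)/s\le y+4|x|,\qquad \kappa_4\ge\delta_4,$$
$$x\kappa_3=x\delta_3+2x\kappa_1^3/s^2\ge x\delta_3+2xt_0^3/s^2 .$$
Inserting these bounds into (7) gives
$$\mathbb EH\ge8xt_0^3/s^2+(x^2+y)^2+2y^2-16|x|^3-8|x|y-32x^2 .$$
Now $(x^2+y)^2+2y^2\ge\frac12(x^4+y^2)$. By Young's inequality, for each $\varepsilon\in(0,1)$ there is $K_\varepsilon$, depending only on $\varepsilon$, such that
$$\mathbb EH\ge8xt_0^3/s^2+(1-\varepsilon)(x^2+y)^2-K_\varepsilon. \tag{8}$$

**Step 3: averaging.** Order four gives $\log G(z)=-\tau z/(1+z)+O(z^5)$, so $T$ has cumulants $\tau,2\tau,6\tau,24\tau$. Put $y_0=2\tau-\theta=(2d+o(1))s^{2/3}$. Over the mixture, $x$ averages to $x_0$, and $x^2+y$ averages to $\mathbb E(T-t_0)^2-\theta=x_0^2+y_0$. Applying (7) to $T$, and Jensen's inequality to the average of (8), yields
$$24\tau+24\tau x_0+x_0^4+6x_0^2y_0+3y_0^2\ge8x_0t_0^3/s^2+(1-\varepsilon)(x_0^2+y_0)^2-K_\varepsilon .$$
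Divide by $s^{4/3}$, let $s\to\infty$, and then let $\varepsilon\to0$. We obtain $49+12d+12d^2\ge64+(1+2d)^2$, that is, $d^2+d\ge2$. This contradicts $d<1$. ∎

### A.3 The fourth-order construction

**Theorem 4.3.** *Diagonally implicit methods of order four attain $2s-(1+o(1))s^{2/3}$.*

*Proof.* **Step 1: additive order conditions.** Start a scheme at time $t_-$, so that its nodes are $\mathbf c=t_-\mathbf 1+\mathbf A\mathbf 1$. Let $k_j$ be the coefficient of $\zeta^j$ in $\log R$. For polynomials $f,g$, define
$$Q(f)=\sum_ib_if(c_i)-\int_{t_-}^{t_-+\tau}f,\qquad M(f,g)=\sum_{i,j}(b_ia_{ij}+b_ja_{ji}-b_ib_j)f(c_i)g(c_j).$$
The matrix of $M$ is that of Burrage and Butcher (1979), and it is block diagonal for a concatenation of schemes. Hence $Q$, $M$ and $k_j$ all add under concatenation. Direct expansion gives $M(1,1)=2Q(t)=2k_2$ and $Q(t^2)=M(1,t)-k_3$. Set
$$I_1=M(1,1),\quad I_2=M(1,t),\quad I_3=M(t,t),\quad I_4=\tfrac12M(1,t^2)-\tfrac13Q(t^3),$$
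$$I_5=k_3,\quad I_6=k_4,\quad I_7=M(1,t^2)-M(t,t).$$

Suppose all seven vanish. Then $Q$ vanishes on cubics and $M(t^i,t^j)=0$ for $i+j\le2$. These properties are invariant under time shifts, so take $t_-=0$. From $Q$ we get $\mathbf b^\top\mathbf c^{j}=\tau^{j+1}/(j+1)$ for $j\le3$. From $M$ we then get
$$\mathbf b^\top\mathbf{Ac}=\tau^3/6,\qquad \textstyle\sum_{i,j} b_ic_ia_{ij}c_j=\tau^4/8,\qquad \mathbf b^\top\mathbf A\mathbf c^2=\tau^4/12 .$$
Finally, $k_2=k_3=k_4=0$ gives $\mathbf b^\top\mathbf A^2\mathbf c=\tau^4/24$. These are the eight conditions for order four.

**Step 2: the long runs.** For $\Delta\ge1$, the step $Y=u+(\Delta-1)F(Y)$, $u^+=E(Y)$ is a scheme of duration $\Delta$. It is the loop (4) with $\alpha=1/\Delta$. If its node is $c$, then
$$M(f,g)=\Delta(\Delta-2)f(c)g(c),\quad k_3=\frac{1+(\Delta-1)^3}3,\quad k_4=\frac{(\Delta-1)^4-1}4,$$
and $I_4=ck_3-k_4/3$, $I_7=0$.

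Let $n$ be large and $x=n^{1/3}$. Let $\eta$ be a function on $(-2,2]$ that is constant on each of the four intervals $(i,i+1]$. Concatenate the steps with $\Delta_j=2+\eta(j/n)/x$ for $-2n<j\le2n$. Between steps $0$ and $1$, insert a central block that starts at time $0$ and has duration $O(x)$. Step $j$ then has
$$c=2j+\frac nx\int_0^{j/n}\eta+O(x),\qquad \Delta(\Delta-2)=\frac{2\eta}x+O(x^{-2}),\qquad k_3=\frac23+\frac\eta x+O(x^{-2}).$$
Divide $I_1,\dots,I_7$ by $x^2,x^5,x^8,x^5,x^3,x^4,x^4$, respectively. The total contributions of the $4n$ steps converge to
$$2\!\int\!\eta,\quad 4\!\int\!\sigma\eta,\quad 8\!\int\!\sigma^2\eta,\quad \frac43\!\int\!(\sigma+\operatorname{sgn}\sigma)\eta,\quad \frac83,\quad 0,\quad 0, \tag{9}$$
where the integrals are over $\sigma\in(-2,2]$. For the fourth entry we used $\sum_j2j=O(n)$ and $\int_{-2}^2\int_0^\sigma\eta=\int(2\operatorname{sgn}\sigma-\sigma)\eta$.

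The first four entries determine $\eta$. Indeed, up to nonzero factors they act on its even part through the independent rows $(1,1),(1,7)$, and on its odd part through the independent rows $(1,3),(3,5)$.

**Step 3: the central block.** Fix a small $\delta>0$, and let $\pi\in(0,1)$ and $a,L>0$ be parameters. We average two branches:

- with weight $\pi$, an implicit Euler step of length $\delta x$, followed by midpoint steps of total length $(L+a)x$;
- with weight $1-\pi$, midpoint steps of total length $Lx$, followed by an implicit Euler step of length $\delta x$.

Each midpoint run has $\lceil Kx\rceil$ equal steps, with $K$ fixed so that their length $h$ is at most $2$ throughout the parameter neighborhood considered. Such a step is $Y=u+\frac h2F(Y)$, $u^+=(1-\frac h2)Y+\frac h2E(Y)$. The block is therefore a scheme with $O(x)$ stages.

Its coefficients are nonnegative with row sums $O(x)$, so it contributes $O(x^4)$ to $I_2,I_3,I_4$, which is negligible. Its stability function satisfies, coefficientwise,
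$$R(\zeta/x)\to(1-\delta\zeta)^{-1}e^{L\zeta}(1-\pi+\pi e^{a\zeta}),$$
and this determines its contributions to $I_1,I_5,I_6$.

For $I_7$, write $B_j=\mathbf b^\top\mathbf c^j$, so that
$$I_7=\sum_{i,j}b_ia_{ij}(c_i-c_j)^2-B_0B_2+B_1^2 .$$
Each branch is a concatenation of one-stage schemes and has $I_7=0$. The double sum and the $B_j$ are linear under averaging. Hence the block has $I_7=v(D_0D_2-D_1^2)$, where $v=\pi(1-\pi)$ and $D_j$ is the value of $B_j$ on the first branch minus that on the second. With $\tau_2=L+\delta$ and $\tau_1=\tau_2+a$, Riemann sums give
$$\frac{D_0}x=a,\qquad \frac{D_1}{x^2}\to\frac{\tau_1^2-\tau_2^2}2,\qquad \frac{D_2}{x^3}\to\frac{\tau_1^3-\tau_2^3}3-L\delta^2 .$$
The normalized contributions of the block thus converge to
$$va^2+\delta^2,\quad0,\quad0,\quad0,\quad\frac{v(1-2\pi)a^3}6+\frac{\delta^3}3,\quad\frac{v(1-6v)a^4}{24}+\frac{\delta^4}4,\quad va\Big(\frac{a^3}{12}-L\delta^2\Big). \tag{10}$$

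**Step 4: solving the equations.** Let $\mathcal I$ be the sum of (9) and (10), as a function of the seven parameters $\xi=(\eta,\pi,a,L)$. At $\delta=0$, its fifth and sixth entries vanish for
$$\pi=\tfrac12(1+1/\sqrt3),\qquad a^3=96\sqrt3 .$$
Here $v=1/6$ and $va^2=2\cdot4^{2/3}$. At this point the sixth entry has zero derivative in $a$ and nonzero derivative in $\pi$, while the fifth has nonzero derivative in $a$. By the implicit function theorem, this nondegenerate solution persists for small $\delta>0$.

The seventh equation then gives $L=a^3/(12\delta^2)$, and the first four determine $\eta$. At the resulting zero $\xi_*$, the Jacobian $\mathcal J$ of $\mathcal I$ is block triangular and invertible.

The normalized vector $\mathcal I_n$ of the actual scheme is continuous in $\xi$ and converges to $\mathcal I$ uniformly near $\xi_*$. For each sufficiently small closed ball around $\xi_*$, the map $\xi\mapsto\xi-\mathcal J^{-1}\mathcal I_n(\xi)$ therefore sends the ball into itself once $n$ is large. Brouwer's theorem gives zeros $\xi_n\to\xi_*$ of $\mathcal I_n$.

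The corresponding schemes have order four, $4n+O(x)$ stages, and duration
$$8n+x^2\!\int\!\eta+O(x)=8n-\tfrac12\big(va^2+\delta^2+o(1)\big)n^{2/3}.$$
Given $s$, take the largest $n$ that fits, so that $4n=s-O(s^{1/3})$. The upper limit of $(2s-\tau)/s^{2/3}$ is then at most $(va^2+\delta^2)/(2\cdot4^{2/3})$, which tends to $1$ as $\delta\to0$. ∎

### A.4 The sixth-order construction

Call a scheme *2-exact* if $\mathbf{Ac}=\mathbf c^2/2$ and $\mathbf b^\top\mathbf c=\tau^2/2$. This means that its stages and output reproduce quadratic solutions. The property is preserved by concatenation, and by averaging schemes of equal duration.

We record the remaining order conditions with a formal test equation, in the spirit of Prothero and Robinson (1974) and Albrecht (1996). Take noncommuting symbols $\ell_k$ of degree $k+1$ and $\beta_k$ of degree $k+3$, for $k\ge0$, and discard all terms of degree above six. Let $\mathcal E$ be the finite-dimensional span of the words $\ell_{k_m}\cdots\ell_{k_1}\beta_{k_0}$. We call $m\in\{0,1,2,3\}$ the *level* of the word.

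Put $\ell(t)=\sum_k\ell_kt^k$ and $\beta(t)=\sum_k\beta_kt^k$. Define polynomials $\Phi,J,\phi$, with coefficients $\Phi_k,J_k,\phi_k$, by
$$\Phi'=\Phi\ell,\quad\Phi(0)=1,\qquad J=\Phi'\Phi^{-1},\qquad \phi'''=\Phi\beta,\quad\phi(0)=\phi'(0)=\phi''(0)=0 .$$
The test equation is
$$u'=J(t)\big(u-\phi(t)\big)+\phi'(t).$$
Its stage equations are uniquely solvable, because multiplication by $J$ raises the degree. The *error* of a value $W$ at time $t$ is $\Phi(t)^{-1}(W-\phi(t))\in\mathcal E$.

For a 2-exact scheme $S$, let $e(S)$ be its output error when started from $\phi(0)$ at time $0$, and let $\gamma(S)$ be the coefficient of $\beta_0$ in $e(S)$. Averaging schemes of equal duration averages their errors. Let $\Theta_t$ be the substitution $\ell(\cdot)\mapsto\ell(t+\cdot)$, $\beta(\cdot)\mapsto\beta(t+\cdot)$. Each power of $t$ raises the degree by one, so $\Theta_te$ is a polynomial in $t$ of degree at most three.

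**Lemma A.1.** *(a) A 2-exact scheme with $e(S)=0$ has order six. (b) Let $\omega=6\Phi_3\beta_0$, which has degree six. A concatenation of 2-exact schemes $S_j$ with starting times $t_j$, the first being $0$, has error*
$$\sum_j\Theta_{t_j}e(S_j)+\omega\sum_{i<j}\gamma(S_i)\gamma(S_j). \tag{11}$$

*Proof.* Let $\mathbf C=\operatorname{diag}(\mathbf c)$ and $\mathbf r_k=k\mathbf A\mathbf c^{k-1}-\mathbf c^k$, so that $\mathbf r_1=\mathbf r_2=0$. The deviations $D_i=Y_i-\phi(c_i)$ satisfy $D_i=\sum_ja_{ij}J(c_j)D_j+\sum_k[\mathbf r_k]_i\phi_k$. Iterating this relation gives
$$\Phi(\tau)e(S)=\sum_{k\ge3}(k\mathbf b^\top\mathbf c^{k-1}-\tau^k)\phi_k+\sum\big(\mathbf b^\top\mathbf C^{k_1}\mathbf A\mathbf C^{k_2}\cdots\mathbf A\mathbf C^{k_m}\mathbf r_k\big)J_{k_1}\cdots J_{k_m}\phi_k, \tag{12}$$
where the last sum is over $m\ge1$, $k_i\ge0$ and $k\ge3$.

(a) Up to longer words of the same degree, $J_k$ equals $\ell_k$, and $\phi_k$ is a nonzero multiple of $\beta_{k-3}$. The elements $J_{k_1}\cdots J_{k_m}\phi_k$ with $m\ge0$ and degree at most six therefore form a basis of $\mathcal E$. If $e(S)=0$, all their coefficients in (12) vanish.

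In a rooted tree with at most six vertices, each vertex has at most one child subtree with three or more vertices. Smaller child subtrees contribute the factor $\mathbf c$ or $\mathbf{Ac}=\mathbf c^2/2$. The elementary weight of the tree is thus a fixed multiple of $\mathbf b^\top\mathbf C^{k_1}\mathbf A\cdots\mathbf C^{k_m}\mathbf A\mathbf c^{k-1}$, with $m\ge0$ and $k+\sum_i(k_i+1)\le6$.

The vanishing coefficients let us replace the last factor $\mathbf A\mathbf c^{k-1}$ by $\mathbf c^k/k$, repeatedly, and finally replace $\mathbf b^\top\mathbf c^{k-1}$ by $\tau^k/k$. These are the rules of exact integration, so every tree condition through order six holds.

(b) Subtract the quadratic Taylor polynomial of $\phi$ at $t$ and multiply by $\Phi(t)^{-1}$. This turns the test equation started at $t$ into the one started at $0$ with $\ell,\beta$ shifted, and 2-exact schemes commute with this change of variables. An input error $e$ at time $t$ therefore produces the output error $(\Theta_tZ)e+\Theta_te(S)$, where $\Phi(\tau)Z$ is the numerical solution of $u'=Ju$, $u(0)=1$.

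Since $\phi_3=\beta_0/6$, formula (12) gives $6\gamma(S)=3\mathbf b^\top\mathbf c^2-\tau^3$. The same formula with $\Phi$ in place of $\phi$ gives $Z=1+6\gamma(S)\Phi_3$, up to terms of degree at least four. Such terms annihilate $\mathcal E$, and $\Phi_3$ annihilates every word except $\beta_0$. Induction on the number of schemes gives (11). ∎

For $x\ge1$, let $\|e\|_x$ be the largest absolute coefficient of $e$ after the substitution
$$\ell_k\mapsto x^{-1-2k}\ell_k,\qquad\beta_k\mapsto x^{-3-2k}\beta_k. \tag{13}$$
A word of degree $j$ has norm at most $x^{-j}$.

**Lemma A.2.** *There are $\varepsilon_0,K>0$ such that, for every large integer $x$ and every $e\in\mathcal E$ with $\|e\|_x\le\varepsilon_0$, some diagonally implicit 2-exact scheme has duration $x^2$, at most $Kx^2$ stages, and error $e$.*

*Proof.* **Step 1: generations.** For $g=1,\dots,q$, choose step functions $\rho_g\ge0$ and $y_g$ on $[0,1]$. We require that $\rho_g$ vanishes near both endpoints and that $\rho_gy_g^2\le\frac12$. Put $\rho_0=y_0=0$.

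Generation $g$ has stages $Y_{g,0}=u,Y_{g,1},\dots,Y_{g,x^2}$. With $\theta=j/x^2$, the stage $Y_{g,j+1}$ is given by (5) with
$$U=Y_{g,j},\quad V=Y_{g-1,j+\eta},\quad\pi=\rho_g(\theta)/x^2,\quad\eta=\lfloor y_g(\theta)x\rfloor .$$
The teacher $V$ is omitted when $\pi=0$. For large $x$, its index is otherwise in range, and we have $\lambda\ge0$ and $0\le\mu\le1-\pi$. Thus (5) is the solve (4) applied to the convex combination $(1-\pi-\mu)U+\mu E(U)+\pi V$. With output $Y_{q,x^2}$, this is a diagonally implicit 2-exact scheme of duration $x^2$ with $(q+1)(x^2+1)$ stages.

**Step 2: the limiting errors.** We compute errors after the substitution (13). Equivalently, we use $x^{-1}\ell(t/x^2)$ and $x^{-3}\beta(t/x^2)$ in the test equation. Fix one step and write $\ell,\beta,\rho,y$ for the values at $\theta$. The function $\Psi(\sigma)=\Phi(j)^{-1}\Phi(j+\sigma)$ solves $\Psi'=x^{-1}\Psi\,\ell(\theta+\sigma/x^2)$, so
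$$\Psi(\sigma)=\exp(\sigma\ell/x)+O(\sigma^2x^{-3})\qquad\text{for }\sigma=O(x).$$
Subtracting the exact solution from (5) gives
$$\big(\Psi(1)-\lambda\Psi'(1)\big)e_Y=\big(1-\pi+\mu\Psi'(0)\big)e_U+\pi\Psi(\eta)e_V+d .$$
Since (5) is exact for quadratics, Taylor's formula gives the defect
$$d=\frac\pi{x^3}\int_0^\eta\frac{(\eta-\sigma)^2}2\,\Psi(\sigma)\,\beta(\theta+\sigma/x^2)\,d\sigma+O(x^{-3})=\frac\rho{x^2}B(y,\theta)+O(x^{-3}),$$
where
$$B(y,\theta)=\sum_{m=0}^3\frac{y^{m+3}}{(m+3)!}\,\ell(\theta)^m\beta(\theta).$$
Let $T_2(z)=1+z+z^2/2$. The identities $1-\lambda=\mu+\pi\eta$ and $\frac12-\lambda=\frac12\pi\eta^2$ imply
$$\Psi(1)-\lambda\Psi'(1)=1-\pi+\mu\Psi'(0)+\pi T_2(\eta\ell/x)+O(x^{-3}).$$
This operator is $1+O(1/x)$. Hence
$$e_Y-e_U=\frac\rho{x^2}\big[\exp(y\ell)e_V-T_2(y\ell)e_U+B(y,\theta)\big]+O\big(x^{-3}(1+|e_U|+|e_V|)\big).$$
Up to the stated remainder, this is Euler's method with step $x^{-2}$ for
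$$e_g'=\rho_g\big[\exp(y_g\ell)e_{g-1}-T_2(y_g\ell)e_g+B(y_g,\theta)\big],\qquad e_g(0)=0,\quad e_0\equiv0, \tag{14}$$
with the teacher evaluated at $\theta+O(1/x)$. The solutions are Lipschitz and the coefficients have finitely many jumps. By the discrete Gronwall inequality and induction on $g$, the normalized errors converge uniformly to the solutions of (14) as $x\to\infty$.

**Step 3: the limits surround the origin.** Let $\mathcal K_0$ be the set of all values $e_q(1)$ obtained in this way. Let $\mathcal K$ be the closure of the corresponding set for (14) without the restriction $\rho_gy_g^2\le\frac12$. We claim that $0$ lies in the interior of the convex hull of $\mathcal K_0$.

Otherwise, some nonzero linear functional $\Lambda$ is nonnegative on $\mathcal K_0$. Let $m$ be the lowest level on which $\Lambda$ is nonzero, and let $\Lambda_m$ be $\Lambda$ composed with the projection onto that level. Multiplying all $y_g$ by $\varepsilon$ multiplies level $i$ of the solution by $\varepsilon^{i+3}$. Letting $\varepsilon\downarrow0$ shows that $\Lambda_m\ge0$ on all of $\mathcal K$. Moreover,
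$$\varphi(t_m,\dots,t_0)=\Lambda_m\big(\ell(t_m)\cdots\ell(t_1)\beta(t_0)\big)$$
is a nonzero polynomial. We reach a contradiction using two constructions.

*Infinitely many generations.* Use the same $(\rho,y)$ in every generation. The map $e_{g-1}\mapsto e_g$ is an affine Volterra operator with bounded kernel, so its iterates converge uniformly to the solution of
$$e'=\rho\big[(\exp(y\ell)-T_2(y\ell))e+B(y,\theta)\big],\qquad e(0)=0 .$$
If $\gamma$ is the coefficient of $\beta_0$ in $e$, then $\gamma'=\rho y^3/6$, and the first term in the bracket equals $\frac16y^3\gamma\,\ell_0^3\beta_0$. After the support of $\rho$, the error is therefore constant and equal to
$$\int\rho B\,d\theta+\tfrac12\Big(\int\rho y^3/6\,d\theta\Big)^2\ell_0^3\beta_0 .$$
Concentrate $\rho$ at a point $t_0\in(0,1)$, and then let $|y|\to0$ while increasing its mass. Taking $y$ constant with $\int\rho y^3/6=N$ gives the limit
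$$X_N=N\beta(t_0)+\tfrac12N^2\ell_0^3\beta_0,\qquad N\in\mathbb R .$$
Giving equal mass to two opposite values of $y$, with $\int\rho y^4/24=N$, gives the limit
$$\tilde X_N=N\ell(t_0)\beta(t_0),\qquad N>0 .$$

*One more student.* Suppose the last generation has constant error $X$ from some time on. Add a generation with constant $y$, and with $\rho$ of mass $w>0$ concentrating at a later time $t<1$. By (14), its final error tends to $h_w(y\ell(t))X+X'$, where $X'$ does not depend on $X$ and
$$h_w(z)=e^z\int_0^we^{-\sigma T_2(z)}d\sigma=1-e^{-w}+we^{-w}z+\tfrac12w(1-w)e^{-w}z^2+O(z^3).$$
All errors obtained by applying such students successively to $X_N$ or $\tilde X_N$ lie in $\mathcal K$.

If $m\le2$, apply $m$ students at times $t_1<\dots<t_m$ in $(t_0,1)$ to $X_N$. The value of $\Lambda_m$ is affine in $N\in\mathbb R$ and nonnegative, so its slope
$$\Lambda_m\big(h_w(y_m\ell(t_m))\cdots h_w(y_1\ell(t_1))\beta(t_0)\big)$$
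vanishes for all $y_1,\dots,y_m$. The coefficient of $y_1\cdots y_m$ in this expression is $(we^{-w})^m\varphi(t_m,\dots,t_0)$. Thus $\varphi$ vanishes on an open set, which is a contradiction.

If $m=3$, then $\varphi$ is a nonzero constant. Apply one student with $y=1$ to $\tilde X_N$. The value of $\Lambda_3$ is $\frac12w(1-w)e^{-w}N\varphi$ plus a term independent of $N$. For large $N$ this is negative for either $w=\frac12$ or $w=2$, again a contradiction. The claim follows.

**Step 4: exact attainment.** Choose finitely many points of $\mathcal K_0$ whose convex hull contains a ball of radius $2\varepsilon_0$ about $0$, in the maximum norm on coefficients. By Step 2, for large $x$ the normalized errors of the corresponding schemes are within $\varepsilon_0$ of these points. Their convex hull then contains the ball of radius $\varepsilon_0$. Running these schemes in parallel and averaging their outputs realizes any error in that ball with $O(x^2)$ stages. ∎

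**Theorem 4.4.** *Diagonally implicit methods of order six attain $2s-Ks^{2/3}$ for all large $s$.*

*Proof.* The trapezoidal step $Y=E(U)+F(Y)$ is a 2-exact scheme of duration $2$. Denote its error by $e_*$. A run of $n$ such steps needs only $n+1$ stages, since each output is already a stage.

We alternate four correctors from Lemma A.2 with three such runs, so that the correctors start at the times $t_i=i(2n+x^2)$ for $i=0,1,2,3$. The map $t\mapsto\Theta_te_*$ is a polynomial of degree at most three. Lagrange interpolation at the equally spaced points $t_i$ therefore gives
$$\sum_t\Theta_te_*=\sum_{i=0}^3N_i\,\Theta_{t_i}e_*,\qquad|N_i|\le Kn,$$
where $t$ ranges over the $3n$ starting times of the trapezoidal steps, all of which lie in $[t_0,t_3]$.

Prescribe the error $-N_ie_*$ for corrector $i$. The first sum in (11) then vanishes, and what remains is $\Gamma\omega$ with $|\Gamma|\le Kn^2$. Subtract $\Gamma\omega$ from the error prescribed for corrector $0$. This changes no coefficient of $\beta_0$, so the total error (11) becomes zero.

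Each prescribed error has $\|\cdot\|_x$-norm at most $K(nx^{-3}+n^2x^{-6})$, with $K$ independent of $n$ and $x$. This is at most $\varepsilon_0$ if $x=\lceil K'n^{1/3}\rceil$ for a large enough constant $K'$. Lemma A.2 then supplies the correctors, and Lemma A.1 shows that the concatenation has order six.

It has duration at least $6n$ and $3n+O(n^{2/3})$ stages. Taking the largest $n$ that fits into $s$ stages gives a duration of at least $2s-Ks^{2/3}$. The upper bound for orders five and six follows from Theorem 4.2. ∎
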